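# Reinforcement Learning in the Long Run: Fictitious Play with Extinction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Börgers and Sarin showed that slow reinforcement learning in Cross' model follows the replicator dynamics for any finite time, but eventually freezes at a pure strategy profile. We ask which profile this is. In every finite game with positive payoffs, all limit paths of the process on a logarithmic time scale obey fictitious play, with the additional rule that a strategy which falls a fixed amount behind is lost for ever. We use this to identify the outcome, with probability tending to one as the step size vanishes, in three classes of games. In an open set of 4×3 games, and from an open set of initial states, one player ends at a strategy that is strictly dominated by a mixed strategy. In generic 2×2 games without a pure equilibrium, and from any completely mixed initial state, play ends where the best responding player's advantage is smallest. In two-player constant-sum games that satisfy a regularity condition, and for initial states drawn from a density, the outcome is found by repeatedly deleting the strategy with the smallest equilibrium probability and passing to the new equilibrium support. The condition holds on an open set of n×n constant-sum games for every n.

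*Journal of Economic Literature* Classification Numbers: C72, C73, D83.

Keywords: Games, Reinforcement Learning, Fictitious Play, Dominated Strategies.

## 1 Introduction

The replicator dynamics is used mainly to make statements about the long run. It eliminates strictly dominated strategies, for example, even those dominated only by a mixed strategy (Samuelson and Zhang [28]). Its interpretation as a model of individual learning, however, rests on a result about the short run. Börgers and Sarin [7] proved that Cross' [12] reinforcement process with a small step size $\theta$ stays close to the replicator dynamics for a number of rounds of order $1/\theta$. They also proved that, for each $\theta$, the process converges to a pure profile, even where the replicator dynamics cycles. They left open where the process ends, and how far the conclusions depend on the form of the learning rule.

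This paper develops a method for answering both questions. An unused strategy loses a fraction of order $\theta$ of its probability in each round. Once its probability is well below $\theta$, it is therefore unlikely ever to be tried again, however profitable it becomes. Under the replicator dynamics, a probability falls to $\theta$ when the strategy's cumulated payoff is about $\log(1/\theta)$ behind that of the best strategy. If payoffs and time are measured in this unit, only strategies with maximal cumulated payoff are played. We thus obtain fictitious play, except that a strategy which falls one unit behind becomes extinct.

Proposition 1 establishes this limit for all finite games with positive payoffs. Since extinction is permanent, the limit gives information about the infinite future. We draw three conclusions, each holding with probability tending to one as $\theta\to0$.

The first concerns rationality. Iterated strict dominance by pure strategies remains a correct prediction (Proposition 2), but dominance by mixed strategies does not. In an open set of 4×3 games, and from an open set of initial states, one player eventually uses nothing but a strictly dominated strategy (Proposition 3). As learning slows down, this outcome becomes certain.

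The second concerns Matching Pennies, the example with which [7] illustrates the problem. In every generic 2×2 game without a pure equilibrium we determine the outcome. It is the same for all completely mixed initial states (Proposition 4).

The third concerns constant-sum games of any size. Here the replicator dynamics can be very complicated; see [29] for numerical evidence of chaos in Rock-Paper-Scissors. Nevertheless, under a regularity condition, and if the initial state has a density, the outcome is given by an elimination procedure that uses only equilibrium probabilities (Proposition 5). We verify the condition for an open set of $n\times n$ constant-sum games for every $n$.

Proposition 5 uses the exact form of Cross' rule. The other results need only three qualitative assumptions, which also hold for evolution in finite populations. In the games of Propositions 3 and 4, learning and finite population evolution therefore select the same strategies, and both depart from the replicator dynamics.

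We turn to related work. The classical theory of learning automata ([24], [25]) treats the outcome in decision problems and near strict equilibria. Posch [26] and Hopkins and Posch [21] study cycling and convergence to the boundary with decreasing step sizes. Cauvin, Legacci and Mertikopoulos [10] show that noise drives regularized learning towards pure strategies. In their diffusion model no strategy is irreversibly lost, and limits are Nash equilibria.

Dominated strategies are eliminated by cumulative reinforcement (Beggs [2]), by the replicator dynamics with small payoff shocks (Cabrales [8]), and by noisy exponential learning (Mertikopoulos and Moustakas [22]). They can survive under deterministic dynamics other than the replicator dynamics ([17], [20], [23]). They can also survive under replicator dynamics with large discrete steps (Dekel and Scotchmer [13]), an effect which disappears for small steps (Cabrales and Sobel [9]). Our example combines a cycle of Shapley's [30] type with a dominated strategy like that in [13]. It differs from these results in that expected motion is exactly the replicator dynamics and the step size vanishes.

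The link between the replicator dynamics and fictitious play comes from Gaunersdorfer and Hofbauer [16] and Hofbauer, Sorin and Viossat [19]. Return maps like ours are a standard tool for such cycles; see [5] for a recent treatment. Piecewise linear limits of logarithmic population sizes, including extinction, are known in population biology ([11], [14]). Our use of approximate solutions follows [3]. Propositions 4 and 5 are related to the "law of the weakest" for three cyclically competing species (Frean and Abraham [15]), for which Berr et al. [4] obtained a zero-one law by simulation and a heuristic argument. The idea behind Proposition 4 is close to theirs. It relies on closed orbits in the plane, and Proposition 5 needs a different argument.

Section 2 introduces the model and Section 3 its limit. Sections 4, 5 and 6 contain the three applications. Section 7 lists open questions.

## 2 The Learning Model

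There are finitely many players. Player $i$ has a finite strategy set $S_i$. These sets are disjoint, so a strategy identifies its owner. At the profile $s$ player $i$ receives $u_i(s)\in(0,1)$. The smallest payoff is $u_{\min}$. For a distribution $\pi$ on profiles and a strategy $j\in S_i$, let $\pi_j$ be the probability of $j$, and put

$$r_j(\pi)=\sum_s\pi(s)\,[u_i(j,s_{-i})-u_i(s)].$$

A *state* $x$ is a mixed strategy profile, which we identify with its product distribution. The replicator dynamics is $\dot x_j=x_jr_j(x)$.

In *Cross' process* a profile $s$ is drawn from the state $X(n)$, and for $j\in S_i$

$$\Delta X_j\equiv X_j(n+1)-X_j(n)=\theta u_i(s)\,\big(\mathbf 1\{s_i=j\}-X_j(n)\big).$$

More generally, let $K\ge1$, $0\le\varepsilon\le1$ and $0<\theta<1/(2K)$. A *selection process* with parameters $(\theta,K,\varepsilon)$ is an adapted sequence of states such that, for all $n$ and $j$:

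- **(A1)** $|E_n\Delta X_j-\theta X_jr_j(X)|\le\varepsilon\theta X_j$.
- **(A2)** $|\Delta X_j|\le K\theta$ and $P_n(\Delta X_j>0)\le KX_j$.
- **(A3)** $E_n(\Delta X_j)^-\ge\theta X_j/K$ whenever $X_j\le1/2$.

Here $X=X(n)$, and $E_n$, $P_n$ condition on the past. Cross' process satisfies these assumptions with $\varepsilon=0$ and $K=2/u_{\min}$.

The same parameters work for the following biological model. Each player is a population of size $1/\theta$. In each round one random member of each population plays. With probability equal to her payoff she has an offspring, which replaces a random member of her population.

A third example is reinforcement with forgetting, as in Roth and Erev [27]. Probabilities are proportional to weights. In each round all weights are multiplied by $1-\varphi$, and $\varphi(b+u_i(s))$ is added to the weight of $s_i$. Let $b\ge1$, and let each player's total weight start in $[b,b+1]$, where it then remains. The update has Cross' form, with $\theta u_i(s)$ replaced by $\varphi(b+u_i(s))$ divided by the new total weight. The total changes by at most $\varphi$ per round. For small $\varphi$, (A1)–(A3) therefore hold with $\theta=\varphi/b$, $K=4b$ and $\varepsilon=1/b+4\varphi$, provided this is at most one.

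Our first lemma uses an exponential test function, in the tradition of Norman [25]. Put $\lambda=K(K+1)$.

**Lemma 1** *For every selection process and every strategy $j$:*

*(a) At any finite stopping time $n$, $P_n(X_j(n')\ge\theta\text{ for some }n'\ge n)\le2\lambda X_j(n)/\theta$.*

*(b) If $m\theta\le1/2$, then $E\sum_nX_j(n)\mathbf 1\{X_j(n)\le m\theta\}\le e^{\lambda m}$.*

*(c) $X(n)$ converges almost surely to a pure profile.*

**Proof:** Let $f(x)=\exp(-\lambda\min\{x,1/2\}/\theta)$. If $X_j\le1/2$, the inequality $e^{-z}\ge1+z^--\mathbf 1\{z>0\}$ together with (A2) and (A3) gives

$$E_nf(X_j(n+1))\ge f(X_j)\,(1+\lambda X_j/K-KX_j)=f(X_j)(1+X_j).$$

If $X_j>1/2$, then $f$ is at its minimum and cannot fall. Summing over $n$ proves (b). The process $1-f(X_j)$ is a non-negative supermartingale. It is at most $\lambda X_j/\theta$, and at least $1/2$ when $X_j\ge\theta$. This proves (a).

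By (b) with $m\theta=1/2$, each player's largest probability tends to one. Since steps are smaller than $1/2$, it eventually belongs to a fixed strategy.

Q.E.D.

We call the limit the *outcome*. In Cross' process it is played in all but finitely many rounds, by (b) and the conditional Borel–Cantelli lemma.

From now on, limits refer to $\theta\to0$ with the game and $K$ fixed. "With high probability" means with probability tending to one. The letter $C$ denotes constants independent of $\theta$.

## 3 Fictitious Play with Extinction

We first describe the limit. An *$\eta$-path* on $[0,T]$ consists of measurable *deficits* $d_j(t)\in[0,1]$, measurable distributions $\pi(t)$ on profiles, and *extinction times* $\tau_j\in[0,T]\cup\{\infty\}$, such that:

- **(P1)** $\big|d_j(t)-d_j(0)+\int_0^{t\wedge\tau_j}r_j(\pi(t'))\,dt'\big|\le\eta$ for all $j$ and $t$.
- **(P2)** If $\tau_j\le T$, then $d_j(\tau_j)\ge1-\eta$.
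- **(P3)** $\int_0^T\sum_j\pi_j(t)d_j(t)\,dt\le\eta$.

A *path* is a $0$-path. Strategy $j$ is *alive* before $\tau_j$, and it is a *leader* when $d_j=0$.

Along a path, only leaders are played at almost all times. By continuity each player always has a leader. The difference between the deficits of two of her live strategies changes at the rate given by their payoff difference, in favour of the better one. If $d(0)=0$, the leaders are thus the best live replies to the opponents' cumulated play. This is continuous time fictitious play. In addition, a strategy may die when its deficit equals one, and must die if its deficit would otherwise exceed one.

**Lemma 2** *Every sequence of $\eta_m$-paths on $[0,T]$ with $\eta_m\to0$ has a subsequence along which the deficits converge uniformly, and the extinction times converge, to those of a path.*

**Proof:** Choose a subsequence along which $d(0)$ and $\tau$ converge and $\pi$ converges weakly. As $r_j$ is linear and bounded, (P1) implies uniform convergence of the deficits to Lipschitz functions. All three conditions pass to the limit.

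Q.E.D.

Next we rescale the process. Put

$$L=\log(1+1/\theta),\qquad M=\frac{\log L}{2\lambda},\qquad Z_j(n)=\log\frac{1+\theta}{X_j(n)+\theta}\in[0,L].$$

Let $\sigma_j$ be the first round in which $X_j\le\theta/M$. The *rescaled process* is

$$d_j(t)=Z_j(\lfloor tL/\theta\rfloor)/L,\qquad\pi(t)=X(\lfloor tL/\theta\rfloor),\qquad\tau_j=\theta\sigma_j/L,$$

where values of $\tau_j$ above $T$ are replaced by $\infty$.

**Proposition 1** *Fix a game, $K$, $T$ and $\eta>0$, and let $\varepsilon T\le\eta/2$. With high probability, uniformly over all selection processes with parameters $(\theta,K,\varepsilon)$ and all initial states, the rescaled process is an $\eta$-path on $[0,T]$, and $X_j(n)<\theta$ for all $j$ and all $n\ge\sigma_j$.*

**Proof:** The last assertion follows from Lemma 1(a), since $M\to\infty$. It implies $L-\log2\le Z_j(n)\le L$ for $n\ge\sigma_j$. This gives (P2), and shows that (P1) need only be checked up to $\tau_j$. Condition (P3) follows from $\sum_{j\in S_i}X_jZ_j\le\log|S_i|+\theta$.

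Put $\xi=\Delta X_j/(X_j+\theta)$ and $a_n=\theta^2/(X_j(n)+\theta)$. Then $\Delta Z_j=-\log(1+\xi)$, and $1+\xi$ lies between $1/(K+1)$ and $K+1$. By (A1) and (A2), $E_n|\Delta X_j|\le C\theta X_j$, and hence $E_n\xi^2\le Ca_n$. Expanding the logarithm gives

$$|E_n\Delta Z_j+\theta r_j(X)|\le\varepsilon\theta+Ca_n,\qquad E_n(\Delta Z_j)^2\le Ca_n.$$

We can therefore write

$$Z_j(n)=Z_j(0)-\theta\sum_{m<n}\big[r_j(X(m))+\varepsilon_j(m)\big]+R_j(n),\qquad|\varepsilon_j(m)|\le\varepsilon,\tag{1}$$

where, by Doob's inequality, every bounded stopping time $\nu$ satisfies

$$E\max_{n\le\nu}|R_j(n)|\le C(\alpha+\sqrt\alpha),\qquad\alpha=E\sum_{n<\nu}a_n.\tag{2}$$

Take $\nu=\sigma_j\wedge\lceil TL/\theta\rceil$. Rounds with $X_j>M\theta$ contribute at most $(TL+1)/M$ to $\alpha$. In the other rounds before $\sigma_j$ we have $a_n\le\theta\le MX_j$. By Lemma 1(b) they contribute at most $Me^{\lambda M}=M\sqrt L$. Thus $\alpha=o(L)$, and dividing (1) by $L$ proves (P1).

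Q.E.D.

Because of its uniformity, Proposition 1 can be applied from any finite stopping time. Suppose that all paths from a closed set of initial conditions kill certain strategies by time $T$. By Lemma 2, so do all $\eta$-paths from nearby initial conditions when $\eta$ is small. With high probability these strategies are then absent from the outcome.

Paths need not be unique, but with two players the following *tie rule* often determines them. If one player has a unique leader, she plays it for a while. If one of her opponent's leaders earns strictly more against it than his other leaders, that strategy immediately becomes his unique leader.

## 4 Dominated Strategies

We begin with the prediction of the replicator dynamics that remains valid.

**Proposition 2** *Consider selection processes with $\varepsilon=0$ and a fixed completely mixed initial state. With high probability the outcome survives iterated elimination of strategies that are strictly dominated by pure strategies.*

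**Proof:** It suffices to consider paths with $d(0)=0$. Suppose that the strategies eliminated earlier are played only on a null set of times. Let $k$ earn at least $\delta>0$ more than $j$ against the remaining ones. Then $d_j(t)\ge d_k(t)+\delta t$ for $t\le\tau_j\wedge\tau_k$. Hence $j$ dies before $k$, and by time $1/\delta$. Moreover $d_j(t)>0$ for all $t>0$, so the induction continues.

Q.E.D.

Now consider the following game.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 0.70, 0.10 | 0.10, 0.40 | 0.10, 0.25 |
| **2** | 0.10, 0.25 | 0.70, 0.10 | 0.10, 0.40 |
| **3** | 0.10, 0.40 | 0.10, 0.25 | 0.70, 0.10 |
| **D** | 0.29, 0.25 | 0.29, 0.25 | 0.29, 0.25 |

*Example 1*

The uniform mixture of the first three rows earns 0.30 against every column. Thus D is strictly dominated, and the replicator dynamics eliminates it from every completely mixed initial state [28].

**Proposition 3** *There are $\varepsilon_0>0$ and a non-empty open set $V$ of completely mixed states of Example 1 with the following property. For every $K$ and $x\in V$, selection processes with parameters $(\theta,K,\varepsilon_0)$ that start at $x$ have, with high probability, an outcome in which the row player plays D.*

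Changing payoffs by at most $\varepsilon_0/2$ changes each $r_j$ by at most $\varepsilon_0$. The conclusion therefore holds for Cross' process and the biological model in all games near Example 1. It also holds for reinforcement with forgetting, as $\varphi\to0$, if $b$ is large.

The mechanism is as follows. Play cycles with growing amplitude, and the deficit of D stays near the average deficit of the other rows. One of these rows therefore dies first. When the column player next moves to the column against which the dead row was best, D is the best reply that is left.

**Proof:** *Step 1: Paths near the cycle.* Indices are taken modulo 3. The following table gives the rates of change of the deficits, divided by 0.6. Row $k$ has deficit zero throughout.

| profile played | row $k+1$ | row $k-1$ | row D | column $k$ | column $k+1$ | column $k-1$ |
|---|---|---|---|---|---|---|
| $(k,k)$ | 1 | 1 | 41/60 | 0 | −1/2 | −1/4 |
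| $(k,k+1)$ | −1 | 0 | −19/60 | 1/2 | 0 | 1/4 |

Let $\Sigma_k$ be the set of deficit vectors at which rows $k-1,k,k+1,$ D have deficits $0,0,a,h$, and columns $k,k+1,k-1$ have deficits $0,b/2,g/2$. We use $z=(a,b,g,h)$ as coordinates on $\Sigma_k$. Playing $(k,k)$ until column $k+1$ catches up, and then $(k,k+1)$ until row $k+1$ catches up, leads to the point of $\Sigma_{k+1}$ with coordinates

$$\Phi z=\Big(b,\ \ g+\frac a2,\ \ a+b,\ \ h+\frac{22b-19a}{60}\Big).$$

We call these two phases a *turn*. The characteristic polynomial of $\Phi$ is $(t-1)(t^3-\tfrac32t-1)$. Its roots are $\rho\approx1.4757$, the number 1, and two complex numbers of modulus $\rho^{-1/2}$. The eigenvector for $\rho$ is $v\approx(0.596,\,0.880,\,1,\,0.281)$. It lies in the open cone

$$Q=\{a,b,h>0,\quad a<g,\quad b<g,\quad h+41b/60<g,\quad a+b>1.4\,g\}.$$

The maps $\rho^{-n}\Phi^n$ are uniformly bounded and fix $v$. Hence every $z$ whose direction is close to that of $v$ satisfies $\Phi^nz\in Q$ for all $n\ge0$.

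Consider a path that starts at such a $z$, with $g\le1$. By the tie rule it first plays $(k,k)$. As $b<g$, column $k+1$ is the first to catch up. At that moment rows $k-1$ and D have deficits $b<1$ and $h+41b/60<1$. Only row $k+1$ can have died.

If row $k+1$ is still alive, then $a+b\le1$. By the tie rule the path now plays $(k,k+1)$. Column deficits stay below one, and the deficit of D stays positive because $\Phi z\in Q$. The path thus reaches $\Phi z$, whose third coordinate is again at most one. Each turn lasts at most $5g$ and multiplies $g$ by more than 1.4. Within a bounded time, therefore, some row $k+1$ dies during or at the end of a phase $(k,k)$.

After that phase the path plays $(k,k+1)$. The deficit of row $k-1$ is constant and that of D falls, so D becomes the unique leader. Against D all columns earn the same, so column $k+1$ remains the unique leader. Rows $k$ and $k-1$ now fall behind at rate 0.19, and die. All three numbered rows are extinct within a bounded time.

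*Step 2: Robustness.* Let $v_k$ be the point of $\Sigma_k$ with coordinates $v$. Fix a small $\kappa>0$. Say that a vector has *size $c$* if it is within $\kappa c$ of $cv_k$ for some $k$.

Consider a path that starts at a vector of small size $c$. Column $k$ is the unique leading column, and only rows $k-1$ and $k$ can lead. After a possible phase $(k-1,k)$ of length $O(\kappa c)$, the path makes a turn. It reaches $\Sigma_{k+1}$ at a point $z=\rho cv+O(\kappa c)$, to which Step 1 applies if $\kappa$ is small. The eigenvalues other than $\rho$ are simple and have modulus at most one. Hence, with constants independent of $n$,

$$\Phi^nz=c'v+O(\kappa c),\qquad c'=\rho^{n+1}c\,(1+O(\kappa)).$$

Fix $n$ so large that $c'\ge2c$ and the error is at most $\kappa c'/2$. Put $\Lambda=2\rho^{n+1}$, so that $c'\le\Lambda c$. These turns take time $O(c)$. Choose $c_0$ so small that, for $c\le c_0$, they end before time $1/4$ and all deficits stay below $1/4$ until then.

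By Step 1 and Lemma 2 there are $T$ and $\eta\in(0,1/8)$ such that:

(i) Every $\eta$-path on $[0,1/2]$ that starts at size $c_0$ visits a vector of size $c'\in[2c_0,\Lambda c_0]$.

(ii) Every $\eta$-path on $[0,T]$ that starts at a size in $[c_0/(4\Lambda),c_0]$ kills rows 1, 2 and 3.

*Step 3: The stochastic process.* Let $\varepsilon_0=\eta/(4T+4)$, and let $\ell_0$ be a large constant. Let $V$ consist of the states $x$ for which $(-\log x_j)_j$ is at distance less than $\kappa c_0\ell_0/2$ from $c_0\ell_0v_1$. For large $\ell_0$ this open set contains the state with probabilities proportional to $\exp(-c_0\ell_0v_{1,j})$. If $x\in V$ and $\theta$ is small, $Z(0)$ has size $c_0\ell_0$.

Let $\nu$ be the first round in which some $X_j\le\sqrt\theta$, or $\lceil L/\theta\rceil$ if that is earlier. In (2) we now have $\alpha\to0$. With high probability, therefore, $|R_j(n)|\le1$ for all $j$ and all $n\le\nu$. We argue on this event.

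Suppose that $Z(n_m)$ has size $c_0\ell_m$, where $n_m<\nu$, $\ell_0\le\ell_m\le L/4$ and $\theta n_m\le\ell_m/2$. This is true for $n_0=0$. Consider

$$t\mapsto Z(n_m+\lfloor t\ell_m/\theta\rfloor)/\ell_m,\qquad0\le t\le1/2,$$

with the corresponding states and no extinctions. Up to $\nu$, the errors in (P1) and (P3) are at most $\varepsilon_0+3/\ell_0\le\eta$, by (1). The values stay below one, so $Z\le L/4$ and $\nu$ is not reached. This is therefore an $\eta$-path. By (i) there is a round $n_{m+1}\le n_m+\ell_m/(2\theta)$ at which $Z$ has size $c_0\ell_{m+1}$, with $2\ell_m\le\ell_{m+1}\le\Lambda\ell_m$. In particular $\theta n_{m+1}\le\ell_{m+1}/2$.

Stop at the first $m$ with $\ell_m\ge L/(4\Lambda)$. At time $\theta n_m/L\le1/8$ the rescaled process has a size in $[c_0/(4\Lambda),c_0]$, and no strategy has died. Apply Proposition 1 with horizon $T+1$ and accuracy $\eta/2$. With high probability the next $T$ units of time form an $\eta$-path. By (ii) rows 1, 2 and 3 die, and their probabilities stay below $\theta$ for ever.

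Q.E.D.

## 5 Matching Pennies

Consider a 2×2 game without a pure equilibrium. Label the four strategies by the integers modulo 4, so that $j+1$ is the opponent's unique best reply to $j$. Every profile has the form $\{j,j+1\}$, and in it only the owner of $j+1$ is best responding. Let $\gamma_j>0$ be her advantage, that is, the amount by which $j+1$ earns more than $j-1$ against $j$.

**Proposition 4** *Suppose that $\gamma_k<\gamma_j$ for all $j\ne k$. For selection processes with $\varepsilon=0$ and any fixed completely mixed initial state, the outcome is $\{k,k+1\}$ with high probability.*

**Proof:** Let $k=0$ and $H=\sum_j\gamma_{j+2}d_j$. Consider a path on which all strategies are alive and $H>0$. Some player has a unique leader, so by the tie rule the profiles $\{j,j+1\}$ are played in cyclic order. During $\{j,j+1\}$, the deficit $d_{j-1}$ rises at rate $\gamma_j$ and $d_{j+2}$ falls at rate $\gamma_{j+1}$. Hence $H$ is constant, and in each revolution $d_j$ attains the value $H/\gamma_{j+2}$.

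Choose $h$ with $\gamma_0<h<\min\{\gamma_1,\gamma_2,\gamma_3\}$. Stop the process when $H\ge h$ or $X_2\le\theta/M$. This time is finite by Lemma 1(c), because $H>h$ at pure profiles. One round changes $H$ by $O(1/L)$. It therefore suffices to study paths with $H(0)=h$, and paths with $H(0)\le h$ and $\tau_2=0$.

On such a path, up to $\tau_2$, we have $d_j\le h/\gamma_{j+2}<1$ for $j\ne2$. If $H(0)=h$, strategy 2 dies within one revolution, since $h/\gamma_0>1$. From $\tau_2$ on its owner plays 0. Then $d_1$ cannot rise, and $d_3-d_1$ rises at rate $\gamma_0$. So strategy 3 dies within a further time $2/\gamma_0$.

Q.E.D.

In the Matching Pennies game of [7] all four advantages are equal. If the winner's payoff at one profile is *reduced* slightly, that profile becomes the outcome.

## 6 Constant-Sum Games

In this section there are two players, $u_1+u_2$ is constant, and the process is Cross'.

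If such a game has a unique equilibrium, every strategy outside its support is a strictly inferior reply to it [6]. The restriction to the support, which we call the *support game*, then has no other equilibrium. Otherwise a small move towards that equilibrium would give a second equilibrium of the whole game.

The *elimination procedure* is as follows. Let $G_0$ be the support game of the given game. If $G_m$ has more than one profile, its *weakest* strategy is the one with the smallest equilibrium probability, among the strategies of both players. Delete it, and let $G_{m+1}$ be the support game of the remainder. The procedure ends with a profile $s^*$.

A *free path* is ordinary fictitious play: it satisfies (P1) and (P3) with $\eta=0$, has no extinctions, and has deficits in $[0,\infty)$. Multiplying deficits and time by the same constant preserves free paths. Let $e_k$ be the deficit vector with entry one for $k$ and zero elsewhere. Strategy $k$ is *overtaken* if, for some $T$, every free path from $e_k$ has a deficit greater than one by time $T$.

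We call the game *regular* if all equilibria used in the procedure are unique and, in each $G_m$ with more than one profile, the weakest strategy is unique and every other strategy is overtaken.

**Proposition 5** *Consider Cross' process in a regular constant-sum game. If the initial state is drawn from a fixed distribution with a density, the outcome is $s^*$ with high probability.*

Before proving this we show that regular games of every size exist.

**Lemma 3** *Let $G'$ be obtained by deleting strategies, and let it have a unique equilibrium $w'$. Consider a path or free path on which all strategies of $G'$ start with zero deficit. As long as only strategies of $G'$ are played, each live strategy $j$ satisfies $\dot d_j=-r_j(w')$.*

**Proof:** Equilibrium strategies guarantee the players their values, so $\sum_jw'_jr_j(\pi)\ge0$. The inequality is strict if $\pi$ uses a strategy outside the support of $w'$. Thus $\sum_jw'_jd_j$ cannot rise, and remains zero. At almost all times, then, $\pi$ uses only the support, and $r_j(\pi)=0$ on the support. So the marginals of $\pi$ form an equilibrium of the support game and equal $w'$, and each player receives her value. Hence $r_j(\pi)=r_j(w')$ for all $j$.

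Q.E.D.

*Example 2.* There are $2n$ distinct sites on a one-way circular road of length one, numbered clockwise, with $n\ge2$. One firm chooses an odd site and the other an even site. Each earns the length of the clockwise arc from its own site to its rival's.

Let $w_k$ be the length of the arc from $k-1$ to $k+1$. The expected payoff of $k-1$ exceeds that of $k+1$ by $w_k$ minus the probability of $k$. Hence $w$ is a completely mixed equilibrium. It is the only equilibrium, since all equilibrium strategies must then make the opponent indifferent.

If $k$ is deleted, $k+1$ is strictly dominated by $k-1$, and deleting both leaves a game of the same kind. The sum $\sum_jw_jd_j$ is constant on free paths. By Lemma 3, a free path from $e_k$ therefore moves straight to $(w_k/w_{k+1})e_{k+1}$. Continuing, it visits $(w_k/w_l)e_l$ for every $l$. Every strategy that is not weakest is thus overtaken.

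For generic sites no ties occur, and the game is regular. Its outcome is found by repeatedly removing the site with the shortest arc between its neighbours, together with its clockwise neighbour. The argument uses only the uniqueness and the supports of finitely many equilibria, and the absence of ties. These persist under small constant-sum perturbations, so there is an open set of regular $n\times n$ games. Six equally spaced sites give Rock-Paper-Scissors, and all nearby constant-sum games without ties in the procedure are regular.

We now prepare the proof of Proposition 5. The difficulty is that, unlike in Section 5, an orbit need not explore its level set of the conserved quantity. We shall instead bound the time that the process spends at each level.

Put $z_j=\log(1/x_j)$. Let $\mu$ be the measure on completely mixed states with density $1/\prod_jx_j$. It is Lebesgue measure in the coordinates $\log(x_j/x_{j_0})$, where $j_0$ is a reference strategy of the same player. So $\mu\{\max_jz_j\le a\}$ grows polynomially in $a$. The replicator dynamics is known to preserve $\mu$ (see [18]).

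Along a sequence $\theta\to0$, call initial distributions *diffuse* if they are bounded by $e^{o(L)}\mu$ and supported where $\max_jz_j=o(L)$.

If the game has a completely mixed equilibrium $w$, then

$$\sum_jw_jr_j(\pi)=0\quad\text{for all }\pi.\tag{3}$$

In this case put $H=\sum_jw_jz_j$, the familiar conserved quantity of the replicator dynamics ([1], [18]). For a strategy $k$ and a large constant $C_0$ define

$$U_k(y)=C_0\theta^2\Big(1+\sum_{j:\ w_j>w_k\text{ or }y_j\le\theta}\frac1{y_j}\Big),\qquad B_k(n)=\sum_{m=1}^nU_k(X(m)).$$

**Lemma 4** *(a) If a measure is bounded by $c\mu$, so is its image under one round of learning.*

*(b) If $w$ is a completely mixed equilibrium and the initial distributions are diffuse, then, uniformly in $g\ge0$,*

$$E\sum_{n\ge0}\theta^2e^{-B_k(n)}g(X(n))\le e^{o(L)}\int g\,e^{-H/w_k}\,d\mu.\tag{4}$$

**Proof:** Let $y=F_s(x)$ be the update after profile $s$. For player $i$ its Jacobian is $(1-\theta u_i(s))^{|S_i|-1}$. Each of her $|S_i|-1$ unplayed probabilities is multiplied by $1-\theta u_i(s)$. These factors cancel, so $x_{s_1}x_{s_2}\mu(dx)=y_{s_1}y_{s_2}\mu(dy)$. One round therefore turns a $\mu$-density $f$ into

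$$P^*f(y)=\sum_sy_{s_1}y_{s_2}\,f(F_s^{-1}y),$$

where $f=0$ outside the state space. This proves (a).

Now let $f=e^{-H/w_k}$. Then $f(F_s^{-1}y)=f(y)\phi_1\phi_2$, where

$$\phi_i=(1-\zeta_i)_+^{\alpha_i}\,(1-\theta u_i(s))^{-1/w_k},\qquad\zeta_i=\frac{\theta u_i(s)}{y_{s_i}},\qquad\alpha_i=\frac{w_{s_i}}{w_k}.$$

Let $\chi_i=1$ if $\alpha_i>1$ or $y_{s_i}\le\theta$, and $\chi_i=0$ otherwise. Then $(1-\zeta_i)_+^{\alpha_i}\le1-\alpha_i\zeta_i+C\chi_i\zeta_i^2$, by concavity when $\chi_i=0$. Hence

$$\phi_i-1\le\frac{\theta u_i(s)}{w_k}-\alpha_i\zeta_i+C(\theta^2+\theta\zeta_i+\chi_i\zeta_i^2),\qquad|\phi_i-1|\le\frac{C\theta}{y_{s_i}}.$$

Average $\phi_1\phi_2=1+(\phi_1-1)+(\phi_2-1)+(\phi_1-1)(\phi_2-1)$ with weights $y_{s_1}y_{s_2}$. The first order terms sum to $-(\theta/w_k)\sum_jw_jr_j(y)$, which is zero by (3). The remaining terms are at most $U_k(y)-\theta^2$ if $C_0$ is large. Thus $e^{-U_k}P^*f\le e^{-\theta^2}f$.

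The initial density is at most $e^{o(L)}f$. By induction, the distribution of $X(n)$ weighted by $e^{-B_k(n)}$ has density at most $e^{o(L)-n\theta^2}f$. Summing over $n$ gives (4).

Q.E.D.

**Lemma 5** *Let the game have more than one profile and a unique equilibrium $w$, which is completely mixed. Let $k_0$ be the unique weakest strategy, and let all others be overtaken. Put $\sigma=\min_j\sigma_j$. For diffuse initial distributions, $\sigma=\sigma_{k_0}$ with high probability. Moreover, in probability, $Z(\sigma)/L\to e_{k_0}$ and $B_{k_0}(\sigma-1)/L\to0$.*

**Proof:** For random quantities, $o(\cdot)$ is meant in probability. Put

$$A_j=\sum_{n<\sigma}\frac{\theta^2}{X_j(n)},\qquad A=\sum_jA_j.$$

*Step 1: Preliminary bounds.* Before $\sigma$, the ratio $\xi_j=\Delta X_j/X_j$ lies in $[-\theta,M]$. Write $H(n)=H(0)+W(n)+R(n)$, with increments

$$\Delta W=-\sum_jw_j\xi_j,\qquad\Delta R=\sum_jw_j\big(\xi_j-\log(1+\xi_j)\big)\ge0.$$

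By (3), $W$ is a martingale. We have $u_{\min}^2\theta^2(1-X_j)/X_j\le E_n\xi_j^2\le\theta^2/X_j$, and each player has at least two strategies. So $\sum_jE_n\xi_j^2$ is comparable to the increment $\Delta A$. Also $\xi-\log(1+\xi)\ge\xi^2/(2+2\xi^+)$. Hence $\Delta A\le CM\,E_n\Delta R$, and $\Delta A\le C\,E_n\Delta R$ if all $X_j\ge\theta$. Since $0\le H\le3L$ up to $\sigma$, optional stopping and Doob's inequality give

$$EA\le CML,\qquad\max_{n\le\sigma}|W(n)|=o(L).\tag{5}$$

Fix a small $a>0$, and call a round *low* if $H\le aL$. In low rounds all $X_j\ge\theta$. By (5), with high probability all low rounds before $\sigma$ precede the first time that $R$ exceeds $2aL$. Their expected contribution to $A$ up to that time is at most $C(aL+M)$, with $C$ independent of $a$. Since $a$ is arbitrary, we may ignore low rounds when showing that a part of $A$ is $o(L)$.

In every other round some $1/X_j$ is at least $e^{aL/2}$. By (5), it follows that $\theta^2\sigma=o(L)$. Also, $\theta^2/X_j\le M^2X_j$ before $\sigma$. By Lemma 1(b), rounds with $X_j\le M\theta$ contribute at most $M^2\sqrt L=o(L)$ to $EA_j$. Consequently,

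$$\text{if }A_j=o(L)\text{ for all }j\text{ with }w_j>w_k,\text{ then }B_k(\sigma-1)=o(L).\tag{6}$$

*Step 2: $A_k=o(L)$ for $k\ne k_0$.* We proceed in order of decreasing $w_k$. By (6) we may thus assume that $B_k(\sigma-1)=o(L)$.

Since $k$ is overtaken, Lemma 2 and scaling give $T$ and $\beta\in(0,1)$ such that every free path starting within $\beta$ of $e_k$ reaches a deficit $1+4\beta$ by time $T$. Choose $b\in(0,1/2)$ so small that $w_kz_k\ge(1-b)H$ implies $z_j\le\beta z_k/2$ for all $j\ne k$. Call states with $w_kz_k\ge(1-b)H$ *corner states*.

Let $g=1/y_k$ at non-corner states with $H>aL$, and $g=0$ elsewhere. Where $g>0$ we have $g\,e^{-H/w_k}\le e^{-bH/w_k}$. So the right side of (4) is exponentially small in $L$. As $B_k(\sigma-1)=o(L)$, these states contribute $o(1)$ to $A_k$.

It remains to treat corner states with $H>aL$ and $X_k>M\theta$. They are covered by finitely many bands $cL\le z_k\le(1+\beta)cL$, with $a/2\le c\le1$. Fix a band. Whenever the process is at such a state before $\sigma$, and no window is open, open a *window* of $\lceil(T+1)L/\theta\rceil+1$ rounds. Call it *successful* if it contains $\sigma$, or contains at least $1/\theta$ rounds in which some $z_j\ge(1+2\beta)cL$.

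For small $\theta$, each window is successful with conditional probability at least $1/2$. Indeed, $Z_j=z_j+O(\log M)$ before $\sigma$. A limit path started in the window either has an extinction, or is a free path starting within $\beta c'$ of $c'e_k$ for some $c'\in[c,1]$. In the second case some deficit exceeds $(1+3\beta)c$ for a time at least $\beta c/2$. The claim follows from Proposition 1 and Lemma 2.

Every successful window, except possibly one, adds at least $\theta e^{(1+2\beta)cL}$ to $A$. The expected number of windows is therefore at most

$$2+2\,\theta^{-1}e^{-(1+2\beta)cL}\,EA.$$

In one window the states under consideration contribute at most $CL\min\{1/M,\ \theta e^{(1+\beta)cL}\}$ to $A_k$. Their expected total contribution is thus at most $CL/M+CLe^{-\beta cL}EA$, which is $o(L)$ by (5).

*Step 3: Conclusion.* By Step 2 and (6), $B_{k_0}(\sigma-1)=o(L)$. Let $h>w_{k_0}$, and apply (4) with $k=k_0$ and $g=\mathbf 1\{H\ge hL\}$. The right side is at most $e^{-hL/w_{k_0}+o(L)}$. So the number of rounds before $\sigma$ with $H\ge hL$ is $o(1/\theta)$. In one round $H$ rises by at most $4\theta$. Hence $H(\sigma)\le hL+o(1)$.

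Since $h>w_{k_0}$ is arbitrary, $H(\sigma)\le w_{k_0}L+o(L)$. But some $z_j(\sigma)$ is at least $L$. This strategy must be $k_0$, and all other $z_j(\sigma)$ must be $o(L)$.

Q.E.D.

**Proof of Proposition 5:** A distribution with a density can be approximated in total variation by distributions with bounded density and compact support among the completely mixed states. It therefore suffices to treat diffuse distributions.

We show by backward induction on $m$ that, in $G_m$, diffuse initial distributions lead to $s^*$ with high probability. This is trivial for the last game. Suppose that it holds for $G_{m+1}$, and consider the process in $G_m$.

By Lemma 5, limit paths started at $\sigma$ have $d(0)=e_{k_0}$ and $\tau_{k_0}=0$. By Lemma 3, the strategies of $G_{m+1}$ keep zero deficit, and all others die by some time $T_1$. An unplayed strategy's probability shrinks in each round by a factor between $1-\theta$ and $1-\theta u_{\min}$. In particular, $j$ is played after $\sigma_j$ with probability at most $1/(Mu_{\min})$.

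Put $N=\lceil(T_1+2/u_{\min})L/\theta\rceil$. Let $Y$ be the set of states at which the strategies of $G_{m+1}$ have $z_j\le\eta_\theta L$, and all others have probabilities in $[\theta^C,\theta^2]$. If $C$ is large and $\eta_\theta\to0$ slowly enough, then with high probability

$$X(n+N)\in Y\quad\text{and}\quad H(n)\ge w_{k_0}L-4\qquad\text{for }\sigma-1/\theta\le n<\sigma.\tag{7}$$

The second inequality holds because $H$ rises by at most $4\theta$ per round.

Let $p(y)$ be the probability that the outcome from $y$ is not $s^*$. For $y\in Y$, let $\bar y$ be obtained by conditioning each player's mixed strategy on $G_{m+1}$. Couple the processes from $y$ and $\bar y$ to play the same profiles for as long as possible. While they do, their distance is multiplied by at most $1-\theta u_{\min}$ per round. They ever separate with probability $O(\theta)$, so $|p(y)-p(\bar y)|\le C\theta$.

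Fix $\delta>0$ and let $Y_\delta=\{y\in Y:p(y)>\delta\}$. We claim that $\mu(Y_\delta)\le e^{-cL}$ for some $c>0$ and all small $\theta$. Otherwise $\mu(Y_\delta)\ge e^{-o(L)}$ along a subsequence. Normalize $\mu$ on $Y_\delta$ and take its image under $y\mapsto\bar y$. In logarithmic coordinates this map is a projection, whose fibres in $Y$ have volume polynomial in $L$. The image is thus diffuse in $G_{m+1}$, contradicting the induction hypothesis.

Call a round $n$ *marked* if $B_{k_0}(n)\le cL/2$ and $H(n)\ge w_{k_0}L-4$. By (4), the expected occupation measure of the marked rounds is at most $\theta^{-1}e^{cL/2+o(L)}\mu$. By the Markov property and Lemma 4(a), the same bound holds for the states $N$ rounds later. The expected number of marked rounds with $X(n+N)\in Y_\delta$ is therefore $o(1/\theta)$.

By Lemma 5, with high probability all $\lfloor1/\theta\rfloor$ rounds in (7) are marked. So with high probability the process visits $Y\setminus Y_\delta$. By the strong Markov property, its outcome differs from $s^*$ with probability at most $\delta+o(1)$. This completes the induction.

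Finally, if the original game is larger than $G_0$, its limit paths start at zero. By Lemma 3 they kill exactly the strategies outside $G_0$. Define $N$, $Y$ and $Y_\delta$ as above, with $G_0$ in place of $G_{m+1}$. Then $X(N)\in Y$ with high probability. By Lemma 4(a) its distribution is at most $e^{o(L)}\mu$, so with high probability it avoids $Y_\delta$.

Q.E.D.

## 7 Issues for Further Research

Proposition 1 applies to all finite games with positive payoffs, but we have not obtained a formula for the outcome in all of them. Paths need not be unique, and the path that stays at zero carries no information. Each of our applications needed its own argument to show how the process leaves zero.

We have not shown that regularity is generic among constant-sum games. If several strategies are not overtaken, the outcome may well remain random in the limit. It is also open whether Proposition 5 holds from every completely mixed initial state, as Proposition 4 does.

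Propositions 2 and 3 leave room for a notion of dominance between the pure and the mixed one. It would describe exactly those strategies that a slow reinforcement learner avoids whatever her opponents do.

Finally, we have assumed that every experience is reinforcing. With negative payoffs or moving aspirations, an unused strategy can regain probability, and extinction need not be permanent.
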